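# Asymptotically Nonexpansive Linear Operators with Dini Summable Constants Are Nonexpansive for an Equivalent Inner Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies when an asymptotically nonexpansive mapping of a Hilbert space becomes nonexpansive after a change of inner product. We prove that this happens for every bounded linear operator $T$ with $\prod_{j\ge0}\max\{1,\|T^{2^j}\|\}<\infty$, and we bound the distortion explicitly. In particular, $T$ is similar to a contraction if $\|T^n\|\le k_n$, $k_n\ge1$ and $\sum_n(k_n-1)/n<\infty$. For nonincreasing bounds on $\|T^{2^j}\|$ the product condition is the exact threshold, even among asymptotically nonexpansive operators. We also prove a version for linear semigroups and an approximate Riemannian version for nonlinear $C^1$ homeomorphisms. As an application, the powers and the tolerance are removed from an inertial generalized $f$-projection method for affine mappings that satisfy the summability condition.

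**Keywords:** Asymptotically Nonexpansive Mapping, Similarity to a Contraction, Equivalent Inner Product, Maximal Monotone Operator, Generalized $f$-Projection.

**MSC2020:** 47H09, 47A65, 47D06, 47J25.

## 1 Introduction

Let $H$ be a Hilbert space, $Q\subset H$ a nonempty convex set, and $T:Q\to Q$ a mapping with fixed point set $F(T)$. A linear nonexpansive mapping is called a *contraction*. In a Hilbert space the Lyapunov functional is $\phi(p,\omega)=\|p-\omega\|^2$.

**Definition 1.1.** The mapping $T$ is

(1) *asymptotically nonexpansive* [2] if there are numbers $k_n\ge1$ with $k_n\to1$ and
$$\|T^n\omega-T^n\vartheta\|\le k_n\|\omega-\vartheta\|,\qquad \omega,\vartheta\in Q,\ n\ge1;$$

(2) *total quasi-$\phi$-asymptotically nonexpansive* (see [1]) if $F(T)\neq\emptyset$ and
$$\phi(p,T^n\omega)\le\phi(p,\omega)+\zeta_n\psi(\phi(p,\omega))+\mu_n,\qquad \omega\in Q,\ p\in F(T),\ n\ge1.$$
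Here $\zeta_n,\mu_n\ge0$ tend to zero, and $\psi$ is continuous and strictly increasing with $\psi(0)=0$.

Convergence theorems for such mappings commonly assume that $k_n-1$, or $\zeta_n+\mu_n$, is summable (see for example [3]). The algorithms also cost more than those for nonexpansive mappings. In 2024, Umar, Tafida and Haruna [1] treated a family $\{T_i\}$ of type (2) in a Banach space, together with monotone inclusions and equilibrium problems. In their notation, the inertial scheme contains the steps
$$\begin{cases}\vartheta_n=J^{-1}\big(\rho_{0,n}Jw_n+\sum_i\rho_{i,n}JT_i^nw_n\big),\\ Q_{n+1}=\{u\in Q_n: G(u,Ju_n)\le G(u,Jw_n)+\delta_n\}.\end{cases}$$
Step $n$ uses the $n$-th powers of the mappings, and the tolerance $\delta_n$ involves an unknown solution.

Neither device would be needed for a mapping that is nonexpansive in some equivalent inner product. How fast must $k_n$ tend to $1$ for such an inner product to exist? For linear $T$ the norm $\sup_{n\ge0}\|T^nx\|$ makes $T$ nonexpansive, but it is not in general a Hilbert norm. A suitable Hilbert norm exists exactly when $T$ is *similar to a contraction*.

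In 1947, Sz.-Nagy [4] proved similarity when $T$ is invertible and $\sup_{n\in\mathbb Z}\|T^n\|<\infty$. He later asked whether bounded positive powers suffice [5].

In 1960, Rota [6] proved similarity when the spectral radius is less than one. More generally, if $\|T^m\|\le1$ for one $m\ge1$, then $(\sum_{n<m}\|T^nx\|^2)^{1/2}$ is a suitable norm.

In 1964, Foguel [7] answered Sz.-Nagy's question in the negative. Lebow [8] showed that this example is not even polynomially bounded. Packel [9] and Chernoff [10] gave counterexamples for semigroups.

In 1973, Holbrook [11] proved similarity when $\sum_n\|T^n-AC^nB\|^2<\infty$ for a fixed contraction $C$ and bounded operators $A,B$. Badea [12] extended this criterion.

In 1982, Peller [13] showed that power bounded operators satisfy von Neumann's inequality up to a factor logarithmic in the degree. Paulsen [14] then characterized similarity to a contraction by complete polynomial boundedness, and Pisier [15] showed that polynomial boundedness is not enough. For Ritt operators, Arhancet, Fackler and Le Merdy [16] obtained contractive renormings that are uniformly convex, though not necessarily Hilbertian.

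To our knowledge, no upper bound on $\|T^n\|$ that exceeds $1$ for every $n$ was known to imply similarity. We prove that
$$\sum_{j\ge0}\log^+\|T^{2^j}\|<\infty\tag{1.1}$$
suffices, with no assumption on the spectrum and no comparison operator (Theorem 3.1). This covers all linear asymptotically nonexpansive operators with $\sum_n(k_n-1)<\infty$, and also rates as slow as $k_n=1+(\log(n+1))^{-a}$ with $a>1$. Condition (1.1) is exact for nonincreasing bounds on the dyadic powers (Theorem 3.3). For bounds on all powers, we show that the rate $(\log(n+1))^{-a}$ is insufficient when $0<a\le1/2$. We do not settle the range $1/2<a\le1$.

The proof distributes the loss of norm over a dyadic tree of time intervals. The errors made at different levels are placed in orthogonal directions, so that only their squares add up.

## 2 Preliminaries

Scalars may be real or complex until Section 4. A *form* on a vector space $X$ is a function $q(x)=\|Dx\|^2$, where $D$ is a linear map from $X$ into a Hilbert space. Equivalently, $q$ is the diagonal of a positive semidefinite symmetric bilinear (or Hermitian) form. Hence a pointwise nonnegative real linear combination of forms is a form. Inequalities between forms are pointwise.

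**Definition 2.1.** A triple of forms $(a,d,g)$ on $X$ is a *triangle* if there are linear maps $A,D$ from $X$ into one Hilbert space such that
$$a(x)=\|Ax\|^2,\qquad d(x)=\|Dx\|^2,\qquad g(x)=\|Ax-Dx\|^2.$$

Comparing forms through square roots in a common space is the idea behind the Bures distance [17].

**Lemma 2.2.**

i) *For every form $q$, the triples $(q,q,0)$ and $(0,q,q)$ are triangles. A finite sum of triangles is a triangle.*

ii) *Every triangle satisfies $|\sqrt a-\sqrt d|\le\sqrt g$.*

iii) *If $d_1,d_2$ are forms and $(a,d_1+d_2,g)$ is a triangle, then there are triangles $(a_1,d_1,g_1)$ and $(a_2,d_2,g_2)$ with $a_1+a_2=a$ and $g_1+g_2=g$.*

*Proof.* Part i) follows from the definition by taking direct sums, and ii) is the triangle inequality.

For iii), let $A,D:X\to\mathcal K$ realize the given triangle, and write $d_i(x)=\|D_ix\|^2$ with $D_i:X\to\mathcal K_i$. The rule $Dx\mapsto(D_1x,D_2x)$ defines a linear isometry, which extends to $\mathcal K_0=\overline{D(X)}$. Together with the identity on $\mathcal K_0^\perp$, it gives an isometry
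$$W=(W_1,W_2):\mathcal K\to(\mathcal K_1\oplus\mathcal K_0^\perp)\oplus\mathcal K_2$$
with $\|W_iDx\|^2=d_i(x)$. The pairs $(W_iA,W_iD)$ realize the required triangles. □

**Lemma 2.3.** *If $\ell:\mathbb N\to[0,\infty)$ is subadditive, then*
$$\sum_{j\ge0}\ell(2^j)\le8\sum_{n\ge1}\frac{\ell(n)}n.$$
*If $\ell:(0,\infty)\to[0,\infty)$ is measurable and subadditive, then*
$$\ell(2^j)\le3\int_{2^{j-2}}^{3\cdot2^{j-2}}\ell(t)\,\frac{dt}t,\qquad j\in\mathbb Z.$$

*Proof.* For $j\ge2$, average $\ell(2^j)\le\ell(n)+\ell(2^j-n)$ over the integers $n\in[2^{j-2},3\cdot2^{j-2}]$. This gives $\ell(2^j)\le3\sum\ell(n)/n$, with the sum taken over that range. Each $n$ lies in at most two such ranges. Also $\ell(1)+\ell(2)\le2\sum_n\ell(n)/n$. The second assertion follows by integrating instead of summing. □

For a polynomial $\Phi$, put $\|\Phi\|_\infty=\max_{|z|=1}|\Phi(z)|$.

**Lemma 2.4.** (see [18]) *Every contraction $T$ on a Hilbert space satisfies $\|\Phi(T)\|\le\|\Phi\|_\infty$ for all polynomials $\Phi$ over the scalar field.*

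The real case follows from the complex one by complexification. The next lemma is Fournier's construction, which we recall with its proof.

**Lemma 2.5.** (see [19]) *Let $N_1,\dots,N_m$ be positive integers with $N_k\ge2N_{k-1}$, and let $b_1,\dots,b_m$ be real with $\sum b_k^2\le1$. There is a real polynomial $\Phi$ with $\|\Phi\|_\infty\le\sqrt e$ whose coefficient of $z^{N_k}$ is $b_k$ for each $k$.*

*Proof.* Put $\Phi_0=0$, $\Psi_0=1$ and
$$\Phi_k=\Phi_{k-1}+b_kz^{N_k}\Psi_{k-1},\qquad \Psi_k=\Psi_{k-1}-b_kz^{-N_k}\Phi_{k-1}.$$
On the unit circle, $|\Phi_m|^2+|\Psi_m|^2=\prod_k(1+b_k^2)\le e$. By induction, the exponents of $\Phi_k$ lie in $[1,N_k]$ and those of $\Psi_k-1$ lie in $[1-N_k,-1]$. So step $k$ puts $b_k$ at $z^{N_k}$ and leaves the previously prescribed coefficients unchanged. Take $\Phi=\Phi_m$. □

## 3 Main result

**Theorem 3.1.** *Let $T$ be a bounded linear operator on a Hilbert space $H$ such that*
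$$K:=\prod_{j=0}^\infty\max\{1,\|T^{2^j}\|\}<\infty.$$
*Then there is a Hilbert norm $|\cdot|$ on $H$ with*
$$\|h\|\le|h|\le4K^5\|h\|\quad\text{and}\quad|Th|\le|h|,\qquad h\in H.$$

*Proof.* Let $N=2^m$ with $m\ge1$. A *dyadic interval of level $j$* is an interval $I=[i2^j,(i+1)2^j]\subset[0,N]$, where $i$ is an integer and $0\le j\le m$. For $j\ge1$, its left and right halves are $I_-$ and $I_+$. Consider numbers satisfying
$$\kappa_0,\dots,\kappa_m\ge1,\qquad \kappa_j\le\kappa_{j-1}^2\ \ (1\le j\le m),\qquad \prod_{j=0}^m\kappa_j<M.\tag{3.1}$$
The first three steps establish the following claim.

**Claim A.** *Let $q_0,\dots,q_N$ be forms on $X$ such that $q_s\le\kappa_j^2q_r$ for every dyadic interval $[r,s]$ of level $j$. Then there are forms $p_0\ge p_1\ge\dots\ge p_N$ with*
$$\frac{q_t}{4M^6}\le p_t\le4M^4q_t,\qquad0\le t\le N.\tag{3.2}$$

*Step 1: We attach a nonnegative defect to each dyadic interval.*

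Put $\lambda_j=\kappa_j^{-2}$, so that $\lambda_{j-1}^2\le\lambda_j\le1$. Define weights by $w_{[0,N]}=1$ and, for $I$ of level $j\ge1$,
$$w_{I_-}=w_I,\qquad w_{I_+}=\lambda_{j-1}w_I.$$
Then $M^{-2}\le w_I\le1$. For $I=[r,s]$ of level $j$, set
$$v_I=\lambda_jw_Iq_s,\qquad d_I=w_Iq_r-v_I.$$
By hypothesis, $d_I$ is a form. For $j\ge1$ we have $v_{I_+}=\lambda_{j-1}^2w_Iq_s$. Therefore $e_I:=v_I-v_{I_+}$ is a form, and
$$e_I\le(\kappa_{j-1}^4-1)\,v_{I_+}.\tag{3.3}$$
If $u$ is the midpoint of $I$, then $v_{I_-}=\lambda_{j-1}w_Iq_u=w_{I_+}q_u$. Consequently,
$$v_{I_-}=d_{I_+}+v_{I_+},\qquad d_{I_-}+d_{I_+}=d_I+e_I.\tag{3.4}$$

*Step 2: We replace the defects by an additive family.*

We construct triangles $(a_I,d_I,g_I)$ from the top level downwards. Start with $a_{[0,N]}=d_{[0,N]}$ and $g_{[0,N]}=0$. Suppose that the triangle of an interval $I$ of positive level is given. Adding $(0,e_I,e_I)$ and using (3.4), we see that
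$$(a_I,\ d_{I_-}+d_{I_+},\ g_I+e_I)$$
is a triangle. Lemma 2.2 iii) splits it into triangles for $I_-$ and $I_+$ with
$$a_{I_-}+a_{I_+}=a_I,\qquad g_{I_-}+g_{I_+}=g_I+e_I.\tag{3.5}$$
Define
$$p_t=v_{[0,N]}+\sum_{\tau=t}^{N-1}a_{[\tau,\tau+1]},\qquad 0\le t\le N.$$
These forms are nonincreasing in $t$, and $p_N=\lambda_mq_N$ satisfies (3.2).

*Step 3: We prove (3.2) for $t<N$.*

Let $I^0=[t,t+1]\subset I^1\subset\dots\subset I^m=[0,N]$, where $I^j$ is dyadic of level $j$. Let $\mathcal R_j$ consist of $I^0$ and those halves $I^i_+$, $1\le i\le j$, for which $I^{i-1}=I^i_-$. The intervals of $\mathcal R_m$ tile $[t,N]$. Put
$$\sigma_j=v_{I^j}+\sum_{I\in\mathcal R_j}d_I,$$
so that $\sigma_0=w_{I^0}q_t$. For $j\ge1$,
$$\sigma_{j-1}=v_{I^j_+}+\sum_{I\in\mathcal R_j}d_I.$$
Indeed, this is the definition when $I^{j-1}=I^j_+$, and it follows from the first identity in (3.4) when $I^{j-1}=I^j_-$. Hence $\sigma_j=\sigma_{j-1}+e_{I^j}$ and $v_{I^j_+}\le\sigma_{j-1}$. By (3.3), $\sigma_j\le\kappa_{j-1}^4\sigma_{j-1}$, and so
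$$\sigma_0\le\sigma_m\le M^4\sigma_0.\tag{3.6}$$

Next we check by induction that
$$\sum_{I\in\mathcal R_j}g_I\le g_{I^j}+\sigma_j-\sigma_0.\tag{3.7}$$
For $j=0$ this is an equality. In passing from $j-1$ to $j$, at most the other half of $I^j$ is added to the family. The left side is thus at most
$$g_{I^j_-}+g_{I^j_+}+\sigma_{j-1}-\sigma_0,$$
which equals the right side by (3.5).

By additivity, $p_t=v_{[0,N]}+\sum_{I\in\mathcal R_m}a_I$. Add the triangles of the intervals in $\mathcal R_m$ to $(v_{[0,N]},v_{[0,N]},0)$. Since $g_{[0,N]}=0$, Lemma 2.2 ii) and (3.7) give
$$|\sqrt{p_t}-\sqrt{\sigma_m}|\le\sqrt{\sigma_m-\sigma_0}.$$
At a point where $\sigma_0=0$, (3.6) gives $p_t=0=q_t$. At every other point,
$$\frac{\sqrt{\sigma_0}}{2M^2}\le\frac{\sigma_0}{\sqrt{\sigma_m}+\sqrt{\sigma_m-\sigma_0}}\le\sqrt{p_t}\le2\sqrt{\sigma_m}\le2M^2\sqrt{\sigma_0}.$$
Since $M^{-2}q_t\le\sigma_0\le q_t$, Claim A follows.

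*Step 4: We pass from forms to products of operators.*

**Claim B.** *Assume (3.1). Let $T_1,\dots,T_N$ be bounded operators on $H$, and put $U(s,r)=T_s\cdots T_{r+1}$, with $U(r,r)$ the identity. Suppose that $\|U(s,r)\|\le\kappa_j$ for every dyadic interval $[r,s]$ of level $j$. Then there are Hilbert norms $|\cdot|_0,\dots,|\cdot|_N$ with*
$$\|h\|\le|h|_t\le4M^5\|h\|\quad(0\le t\le N),\qquad |T_{t+1}h|_{t+1}\le|h|_t\quad(0\le t<N).$$

Choose $\delta>0$ so small that the numbers $(1+\delta)\kappa_j$ still satisfy (3.1). Let $C=\max_{r\le s}\|U(s,r)\|$ and $R=NC^2/\delta$. For $x=(x_0,\dots,x_N)$ in $X=H^{N+1}$, put $y_\tau=x_\tau-T_\tau x_{\tau-1}$ and
$$q_t(x)=\|x_t\|^2+R\sum_{t<\tau\le N}\|y_\tau\|^2.$$
Let $[r,s]$ be dyadic of level $j$. Since $x_s=U(s,r)x_r+\sum_{r<\tau\le s}U(s,\tau)y_\tau$, the Cauchy–Schwarz inequality gives
$$\|x_s\|^2\le(\kappa_j^2+\delta)\Big(\|x_r\|^2+R\sum_{r<\tau\le s}\|y_\tau\|^2\Big).$$
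Thus $q_s\le(1+\delta)^2\kappa_j^2q_r$. Claim A provides nonincreasing forms $p_t$ satisfying (3.2).

For $h\in H$, let $\xi_th\in X$ have coordinates $0$ for $\tau<t$ and $U(\tau,t)h$ for $\tau\ge t$. Then $q_t(\xi_th)=\|h\|^2$. So the norms
$$|h|_t=2M^3\sqrt{p_t(\xi_th)}$$
have the required bounds. The vector $\xi_th-\xi_{t+1}T_{t+1}h$ is supported on coordinate $t$. Hence $q_{t+1}$ vanishes on it, and by (3.2) so does $p_{t+1}$. As $\sqrt{p_{t+1}}$ is a seminorm,
$$p_{t+1}(\xi_{t+1}T_{t+1}h)=p_{t+1}(\xi_th)\le p_t(\xi_th).$$
This proves Claim B.

*Step 5: We remove the dependence on time.*

Apply Claim B with $T_t=T$, $\kappa_j=\max\{1,\|T^{2^j}\|\}$ and $M=K+1/m$. The form $\pi_m(h)=N^{-1}\sum_{t<N}|h|_t^2$ satisfies
$$\|h\|^2\le\pi_m(h)\le16M^{10}\|h\|^2,\qquad \pi_m(Th)\le\pi_m(h)+\frac{16M^{10}}{N}\|Th\|^2.$$
Let $|h|^2$ be the limit of $\pi_m(h)$ along a fixed free ultrafilter on the integers $m$. The limit is a form, and it has the stated properties. □

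**Corollary 3.2.** *Each of the following mappings is nonexpansive for an equivalent Hilbert norm on $H$:*

i) *a linear operator $T$ with $\|T^n\|\le k_n$, where $k_n\ge1$ and $\sum_n(k_n-1)/n<\infty$;*

ii) *an affine total quasi-$\phi$-asymptotically nonexpansive mapping $T:H\to H$ with $\sum_n(\zeta_n+\mu_n)/n<\infty$.*

*Proof.* i) The function $\ell(n)=\log^+\|T^n\|$ is subadditive and at most $k_n-1$. Apply Lemma 2.3 and Theorem 3.1.

ii) Let $L$ be the linear part of $T$ and let $p\in F(T)$. Then $T^n\omega-p=L^n(\omega-p)$. Taking $\|\omega-p\|=1$ in Definition 1.1 gives $\|L^n\|^2\le1+\psi(1)\zeta_n+\mu_n$. Apply i) to $L$. □

We now show that the rate cannot be dropped. The examples have the triangular shape of Foguel's operator [7], and the obstruction by lacunary coefficients is Lebow's [8].

**Theorem 3.3.**

i) *Let $(\varepsilon_j)_{j\ge0}$ be positive and nonincreasing. Every linear asymptotically nonexpansive Hilbert space operator with $\|T^{2^j}\|\le1+\varepsilon_j$ for all $j$ is similar to a contraction if and only if $\sum_j\varepsilon_j<\infty$.*

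ii) *Let $(k_n)$ decrease to $1$, with $\sum_n(k_n-1)^2/n=\infty$. Then some Hilbert space operator with $\|T^n\|\le k_n$ for all $n$ is not similar to a contraction.*

*Proof.* Sufficiency in i) is Theorem 3.1. Both negative statements use one construction.

*Step 1: The construction.*

For $k\ge1$, take positive integers $N_k$ with $N_{k+1}\ge2N_k$, numbers $c_k>0$, and functions $h_k:\{0,\dots,N_k\}\to[0,1]$ with $h_k(0)=0$ and $h_k(N_k)=1$. For $1\le n\le N_k$, put
$$\Delta_k(n)=\max_{0\le a\le N_k-n}|h_k(a+n)-h_k(a)|.$$
Assume that $\sum_kc_k\Delta_k(1)<\infty$ and $\sum_kc_k^2=\infty$.

Let $H=\ell^2\oplus\ell^2$, with standard bases $(e_a)_{a\ge0}$ and $(f_l)_{l\ge0}$ of the two summands. Define $Tf_0=0$, $Tf_l=f_{l-1}$ for $l\ge1$, and
$$Te_a=e_{a+1}+\sum_{k:\,N_k\ge a+1}c_k\big(h_k(a+1)-h_k(a)\big)f_{N_k-a-1}.$$
For fixed $k$, the $k$-th term sends distinct basis vectors to orthogonal vectors, so it has norm $c_k\Delta_k(1)$. Thus $T$ is bounded. Telescoping gives
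$$T^ne_a=e_{a+n}+\sum_{k:\,N_k\ge a+n}c_k\big(h_k(a+n)-h_k(a)\big)f_{N_k-a-n},$$
and therefore
$$\|T^n\|\le1+\sum_{k:\,N_k\ge n}c_k\Delta_k(n).\tag{3.8}$$

Moreover, $\langle T^ne_0,f_0\rangle$ equals $c_k$ when $n=N_k$ and vanishes for all other $n$. Put $\beta_m=(\sum_{k\le m}c_k^2)^{1/2}$ and $b_k=c_k/\beta_m$. The polynomial $\Phi_m$ constructed in Lemma 2.5 has degree at most $N_m$, so
$$\|\Phi_m\|_\infty\le\sqrt e,\qquad\langle\Phi_m(T)e_0,f_0\rangle=\beta_m\to\infty.\tag{3.9}$$
By Lemma 2.4, $T$ is not similar to a contraction.

*Step 2: Proof of ii).*

Take $N_i=2^i$, $h_i(a)=a/2^i$ and $c_i=(k_{2^i}-1)/2$. Cauchy's condensation test gives $\sum_i c_i^2=\infty$. Also
$$\sum_{2^i\ge n}c_i\Delta_i(n)\le\frac{k_n-1}2\sum_{2^i\ge n}\frac n{2^i}\le k_n-1.$$
So Step 1 applies, and (3.8) gives $\|T^n\|\le k_n$.

*Step 3: Necessity in i).*

Suppose that $\sum_j\varepsilon_j=\infty$. On the nonnegative integers consider the Takagi type function
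$$g(a)=\sum_{i\ge1}\varepsilon_i\operatorname{dist}(2^{-i}a,\mathbb Z).$$
It satisfies $g(0)=0$ and
$$|g(a+2^j)-g(a)|\le\sum_{i>j}\varepsilon_i2^{j-i}\le\varepsilon_j.$$
It is also unbounded. Indeed, for $a=(4^m-1)/3$ and $1\le i\le2m$, the fractional part of $2^{-i}a$ lies in $[1/4,2/3]$. Hence $g(a)\ge\frac14\sum_{i=1}^{2m}\varepsilon_i$.

Set $N_0=1$. Recursively, put
$$\delta_k=\frac{2^{-k}}{(1+\varepsilon_0)N_{k-1}}$$
and choose $N_k\ge2N_{k-1}$ with $\delta_kg(N_k)\ge1$. Take $h_k=\min\{1,\delta_kg\}$ and $c_k=k^{-1/2}$. Then
$$\Delta_k(2^j)\le2^{-k}\varepsilon_j,\qquad\Delta_k(n)\le\min\{1,\ 2^{-k}n/N_{k-1}\}.$$
Step 1 applies, and (3.8) gives $\|T^{2^j}\|\le1+\varepsilon_j$. For $N_{k-1}<n\le N_k$, it gives $\|T^n\|\le1+k^{-1/2}+2^{-k}$. So $T$ is asymptotically nonexpansive. □

The constant in Theorem 3.1 does not depend on the unit of time. This yields a criterion for an operator to become maximal monotone.

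**Theorem 3.4.** *Let $-S$ generate a strongly continuous linear semigroup $(T(t))_{t\ge0}$ on $H$.*

i) *If $\int_0^\infty\log^+\|T(t)\|\,\frac{dt}t<\infty$, there is an equivalent inner product for which every $T(t)$ is nonexpansive and $S$ is maximal monotone.*

ii) *If $\int_0^1\log^+\|T(t)\|\,\frac{dt}t<\infty$, the same conclusion holds for $e^{-\gamma t}T(t)$ and $S+\gamma$, where $\gamma=\log^+\|T(1)\|$.*

*Proof.* In case i), Lemma 2.3 shows that $K=\prod_{j\in\mathbb Z}\max\{1,\|T(2^j)\|\}$ is finite. In case ii) the same is true for the rescaled semigroup, because its factors with $j\ge0$ equal $1$.

Theorem 3.1, applied to the semigroup operator at time $2^{-m}$, gives Hilbert norms between $\|\cdot\|$ and $4K^5\|\cdot\|$. Their limit along a free ultrafilter is a Hilbert norm for which the semigroup is nonexpansive at all dyadic rational times. Strong continuity extends this to all times. Maximal monotonicity follows from the Lumer–Phillips theorem. □

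Claim B also applies to the derivatives of a nonlinear mapping along its orbits. The point of the next statement is that $C$ does not depend on $\eta$.

**Theorem 3.5.** *Let $Q\subset H$ be open and convex. Let $T$ be an asymptotically nonexpansive homeomorphism of $Q$ onto $Q$, of class $C^1$, with $\sum_n(k_n-1)/n<\infty$. There is $C\ge1$ with the following property. For each $\eta>0$ there is a norm continuous field of self-adjoint operators $P(x)$ such that*
$$\mathrm{Id}\le P(x)\le C\,\mathrm{Id},\qquad T'(x)^*P(Tx)T'(x)\le(1+\eta)P(x),\qquad x\in Q.$$
*Thus $T$ is $\sqrt{1+\eta}$-Lipschitz for a Riemannian distance lying between $\|x-y\|$ and $\sqrt C\,\|x-y\|$.*

*Proof.* Put $\kappa_j=\max\{1,\sup_x\|(T^{2^j})'(x)\|\}$. By the chain rule and Lemma 2.3, there is a finite $M>\prod_j\kappa_j$. Set $C=16M^{10}$ and fix $N=2^m$.

For each $y\in Q$, Claim B applied to the operators $T'(T^ty)$, $0\le t<N$, gives operators $\mathrm{Id}\le P_t^y\le C\,\mathrm{Id}$ with
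$$T'(T^ty)^*P^y_{t+1}T'(T^ty)\le P_t^y.$$
With the same $P^y_t$, these finitely many inequalities hold up to $N^{-1}\mathrm{Id}$ along the orbits of all points near $y$. A locally finite partition of unity therefore gives continuous fields $\mathrm{Id}\le P_t(x)\le C\,\mathrm{Id}$ with
$$T'(T^tx)^*P_{t+1}(x)T'(T^tx)\le P_t(x)+N^{-1}\mathrm{Id},\qquad 0\le t<N.$$
Define $P(x)=N^{-1}\sum_{t<N}P_t(T^{-t}x)$. Applying the last inequality at the points $T^{-t}x$ and summing, we obtain
$$T'(x)^*P(Tx)T'(x)\le P(x)+\frac{C\kappa_0^2+1}{N}\,\mathrm{Id}.$$
Take $N\ge(C\kappa_0^2+1)/\eta$. □

## 4 Application

In this section $H$ is a real Hilbert space.

### 4.1 Inertial and other iterations with fixed coefficients

Let $T$ be as in Corollary 3.2 ii), with linear part $L$, and let $p\in F(T)$. Let $K$ be the constant of Theorem 3.1 for $L$. Mann, Halpern and multi-step inertial iterations with prescribed scalar parameters, started and anchored at $\omega_0$, all have the form
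$$\omega_n-p=\Psi_n(L)(\omega_0-p),\qquad\Psi_n(1)=1,$$
with real polynomials $\Psi_n$.

These iterates do not depend on the inner product. So every such scheme that converges strongly for all Hilbert space contractions converges strongly for $T$, and the new norm need not be known. Lemma 2.4 also gives
$$\|\omega_n-T\omega_n\|\le4K^5\,\|(1-z)\Psi_n\|_\infty\,\|\omega_0-p\|.$$

This transfer fails if one assumes only $k_n\to1$. With $\Phi_n$ and $\beta_n$ from (3.9), take
$$\Psi_n(z)=\frac1n\sum_{k<n}z^k+\beta_n^{-1/2}\big(\Phi_n(z)-\Phi_n(1)\big).$$
By the mean ergodic theorem and Lemma 2.4, this scheme converges strongly for every contraction. For the corresponding operator of Theorem 3.3, however, $\langle\Psi_n(T)e_0,f_0\rangle\ge\beta_n^{1/2}\to\infty$.

### 4.2 Countable family of affine mappings, maximal monotone operators and generalized mixed equilibrium problems

Let $T_i$, $i\ge1$, satisfy Corollary 3.2 ii). No commutativity or uniformity in $i$ is required. Let $S_i$ be maximal monotone operators on $H$. On a nonempty closed convex set $Q$, consider the bifunctions of the generalized mixed equilibrium problems,
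$$\Theta_i(x,y)=B_i(x,y)+\langle A_ix,y-x\rangle+b_i(x,y)-b_i(x,x).$$
Assume that each $\Theta_i$ is monotone, vanishes on the diagonal, is upper hemicontinuous in $x$, and is convex and lower semicontinuous in $y$. These conditions follow from the assumptions in [1]. By [20], the resolvent of $\Theta_i$ is then defined on $H$ and firmly nonexpansive. Its fixed points are the points $x\in Q$ with $\Theta_i(x,\cdot)\ge0$ on $Q$.

List the mappings $T_i$ and the resolvents of the $S_i$ and $\Theta_i$ in one sequence $R_1,R_2,\dots$. Let $|\cdot|_k$ be the norm from Corollary 3.2 when $R_k$ is one of the $T_i$, and the original norm otherwise. The common solution set is $\Gamma=\bigcap_kF(R_k)$.

Let $f:H\to\mathbb R$ be convex and lower semicontinuous, and let $\varpi>0$. The generalized $f$-projection $\Pi_D^f\omega_1$ of Wu and Huang [21] is the minimizer of
$$G(u)=\|u-\omega_1\|^2+2\varpi f(u)$$
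over a nonempty closed convex set $D$.

**Theorem 4.1.** *In this setting, suppose that $\Gamma\ne\emptyset$ and that $(\alpha_n)$ is a bounded real sequence. Define*
$$\begin{cases}\omega_0,\omega_1\in Q_1=H,\\ w_n=\omega_n+\alpha_n(\omega_n-\omega_{n-1}),\\ Q_{n+1}=\{u\in Q_n:\ |u-R_kw_n|_k\le|u-w_n|_k\ \text{ for }1\le k\le n\},\\ \omega_{n+1}=\Pi^f_{Q_{n+1}}\omega_1.\end{cases}$$
*Then $\omega_n$ converges strongly to $\Pi_\Gamma^f\omega_1$.*

*Proof.* Once Corollary 3.2 is available, the shrinking projection argument of [22] applies. Each $|\cdot|_k$ is a Hilbert norm, so each constraint is affine in $u$ after squaring. Each $R_k$ is nonexpansive for $|\cdot|_k$. Thus $Q_n$ is closed and convex and contains the closed convex set $\Gamma$.

For $m\ge n\ge2$, strong convexity of $G$ gives
$$\|\omega_m-\omega_n\|^2\le G(\omega_m)-G(\omega_n),\qquad G(\omega_m)\le\min_\Gamma G.$$
Hence $\omega_n$ converges to some $\hat\omega$, and $w_n\to\hat\omega$. For fixed $k$ and $n\ge k$,
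$$|\omega_{n+1}-R_kw_n|_k\le|\omega_{n+1}-w_n|_k\to0,$$
so $R_k\hat\omega=\hat\omega$. Therefore $\hat\omega\in\Gamma$, and lower semicontinuity gives $G(\hat\omega)\le\min_\Gamma G$. □

This scheme has neither powers $T_i^n$ nor a tolerance. Unlike the schemes of Section 4.1, it uses the new norms, which our proof obtains as limits and not by a finite formula.
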